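# Two-Receiver Broadcast Channels with Receiver Message Side Information and a Blind Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two-receiver discrete memoryless broadcast channels with common and private messages, where (i) each private message consists of a fixed number of equally long packets, (ii) each receiver knows some of the packets requested by the other, and (iii) the transmitter is blind, i.e., it knows how many packets each receiver has, but not which ones. We first construct a scheme that performs Marton's coding separately for each pair of packets, and derive an inner bound. We then show that this bound is the capacity region for the deterministic channel, for the more capable channel, and whenever one receiver knows all the packets of the other. We finally determine the worst-case cost of blindness. If receiver $i$ lacks a fraction $\mu_i$ of the other receiver's packets, then, for every channel, the capacity region contains $1-\max_i\mu_i(1-\mu_i)\ge 3/4$ times the capacity region with an informed transmitter. No larger factor is valid for all channels.

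## I. Introduction

We consider two-receiver broadcast channels [1] in which each receiver already holds part of the message intended for the other. Such side information often results from an earlier transmission with packet loss. Without feedback, the transmitter may then know the loss rates, but not which packets were lost. We ask how much of the benefit of the side information remains.

Earlier capacity results fall into two groups.

1. Informed transmitter (it knows which parts each receiver holds):
   - a) Complementary side information [3], [4], and degraded message sets [5], for all channels
   - b) The additive white Gaussian noise (AWGN) channel [6], the deterministic and more capable channels [2], and the semideterministic channel [7], for all side information configurations
2. Blind transmitter (each bit is known independently with a given probability):
   - a) The noiseless channel with two receivers, and some cases with more receivers [8]
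   - b) The two-receiver erasure channel, when the parameters are symmetric, or when the weaker receiver knows all or none of the other message [9]

The results of the first group are all achieved by the unified scheme of Asadi, Ong, and Johnson [2], which places the known parts in the cloud center of a Marton code. A blind transmitter cannot carry out this step. The second group was initiated by Kao, Maddah-Ali, and Avestimehr [8] under the name of blind index coding. Its schemes use linear codes tailored to noiseless and erasure channels.

### A. Contributions

We keep the channel and the message requests of [2], divide each private message into a fixed number of packets, and require one encoder to work for all side information sets of given sizes. We obtain the following results.

1. An inner bound for every two-receiver discrete memoryless broadcast channel (Theorem 1).
2. The capacity regions of the deterministic channel, the more capable channel, the AWGN channel, and every channel in which one receiver knows all the packets of the other (Theorems 2 and 3, and Corollary 1). These cover all the classes solved in [2] for an informed transmitter.
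3. The exact worst-case loss due to blindness over all discrete memoryless channels (Theorem 4). A blind transmitter can always achieve three quarters of the rates of an informed one, and this is sharp when a receiver knows half of the other message.

The packets in our model grow with the blocklength. We make no achievability claim for the bitwise model of [8], [9].

## II. System Model

The channel $p(y_1,y_2\mid x)$ is memoryless. Its alphabets are finite, except in Corollary 1. We assume that both marginal channels have positive capacity, since the problem is otherwise a point-to-point one. We write $[L]=\{1,\ldots,L\}$, $\bar\mu=1-\mu$, and $(r)^+=\max\{r,0\}$. Rates are nonnegative, and logarithms are to base 2.

Fix an integer $L\ge2$ and $\mu_1,\mu_2\in\{0,1/L,\ldots,1\}$. In $n$ channel uses, the transmitter sends a common message $M_0$ of rate $R_0$, and private messages
$$M_i=(M_{i,1},\ldots,M_{i,L}),\qquad i=1,2.$$
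Each packet $M_{i,a}$ has rate $R_i/L$. The common message and all the packets are independent and uniform. For $\mathcal K\subseteq[L]$, let $M_{i,\mathcal K}=(M_{i,a}:a\in\mathcal K)$.

Receiver $i$ requests $(M_0,M_i)$. It knows a set $\mathcal K_i\subseteq[L]$ of size $\bar\mu_iL$, and the corresponding packets of the other private message. The side information at receivers 1 and 2 is thus
$$K_1=M_{2,\mathcal K_1}\quad\text{and}\quad K_2=M_{1,\mathcal K_2},$$
respectively.

A *blind code* consists of one encoding function, $X^n=f(M_0,M_1,M_2)$, and a decoding function $g_{i,\mathcal K_i}(Y_i^n,K_i)$ for each $i$ and each $\mathcal K_i$. Its probability of error is
$$P_e^{(n)}=\max_{\mathcal K_1,\mathcal K_2}P\big(g_{i,\mathcal K_i}(Y_i^n,K_i)\ne(M_0,M_i)\text{ for some }i\big).$$

**Definition 1.** The *blind capacity region* $\mathcal C_{\rm B}$ is the closure of the set of triples $(R_0,R_1,R_2)$ that admit a sequence of blind codes with $P_e^{(n)}\to0$.

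**Definition 2.** The *informed capacity region* $\mathcal C_{\rm I}$ is defined in the same way, except that the code has to work for only one fixed pair $(\mathcal K_1,\mathcal K_2)$.

The informed problem is that of [2], with the five rates there equal to $(R_0,\mu_2R_1,\mu_1R_2,\bar\mu_2R_1,\bar\mu_1R_2)$.

**Definition 3.** The channel is *deterministic* if $Y_1$ and $Y_2$ are functions of $X$.

**Definition 4.** The channel is *more capable* if $I(X;Y_1)\ge I(X;Y_2)$ for every $p(x)$.

## III. Proposed Scheme and Inner Bound

This section presents the scheme and its inner bound, stated as Theorem 1. As in [2], we use rate splitting, superposition coding, and Marton's coding [10]. We also use an idea from [8]: a blind transmitter should let an interfering signal depend on only a small part of a message, which the other receiver then has a chance of knowing.

We arrange the channel uses in an $L\times L$ grid with one cell for each pair of packets. The cloud index is shared by all the cells, but the search for jointly typical satellites is done cell by cell. In a fraction $\bar\mu_i$ of the cells, receiver $i$ can repeat this search for each candidate message. In those cells it pays no binning rate, and it can test the channel input itself.

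Given $p(u_0,u_1,u_2)$ and a function $x=\gamma(u_0,u_1,u_2)$, define, for $i=1,2$,
$$
\begin{aligned}
A_i&=\bar\mu_iI(X;Y_i)+\mu_iI(U_0,U_i;Y_i),\\
B_i&=I(U_i;Y_i\mid U_0),\\
J&=I(U_1;U_2\mid U_0).
\end{aligned}
$$

**Theorem 1.** *A rate triple belongs to $\mathcal C_{\rm B}$ if, for some $p(u_0,u_1,u_2)$ and $\gamma$,*
$$R_0+R_1\le A_1,\tag{1}$$
$$R_0+R_2\le A_2,\tag{2}$$
$$R_0+R_1+\mu_1R_2\le A_1+\mu_1(B_2-J),\tag{3}$$
$$R_0+R_2+\mu_2R_1\le A_2+\mu_2(B_1-J),\tag{4}$$
$$\mu_2(R_0+R_1)+\mu_1(R_0+R_2)\le\mu_2A_1+\mu_1A_2-\mu_1\mu_2J.\tag{5}$$
*If $J=0$, the same holds with $B_1$ and $B_2$ replaced by*
$$B_i^+=\mu_iI(U_i;Y_i\mid U_0)+\bar\mu_iI(U_i;Y_i\mid U_0,U_{3-i}).\tag{6}$$

*Proof:* (*Codebook Construction*) Split each packet $M_{i,a}$ into a cloud part $M^{\rm c}_{i,a}$ of rate $R_{i\rm c}/L$ and a satellite part $M^{\rm s}_{i,a}$ of rate $R_{i\rm s}/L$, where $R_{i\rm c}+R_{i\rm s}=R_i$. Let $W$ consist of $M_0$ and all $2L$ cloud parts.

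Let $n=L^2k$, and divide the block into cells $(a,b)\in[L]^2$ of length $k$. Fix binning rates $R_1',R_2'\ge0$. Independently for each cell and each value $w$ of $W$, generate

- one codeword $u_0^k(w)$ according to $\prod_jp(u_{0,j})$;
- codewords $u_1^k(w,s,l_1)$, for $s\in[2^{kLR_{1\rm s}}]$ and $l_1\in[2^{kR_1'}]$, according to $\prod_jp(u_{1,j}\mid u_{0,j}(w))$;
- codewords $u_2^k(w,t,l_2)$, for $t\in[2^{kLR_{2\rm s}}]$ and $l_2\in[2^{kR_2'}]$, according to $\prod_jp(u_{2,j}\mid u_{0,j}(w))$.

The satellites are conditionally independent given $u_0^k(w)$. We omit the cell from the notation for codewords. Note that $s$ and $t$ each range over the whole satellite part of one packet.

(*Encoding*) Fix $0<\epsilon'<\epsilon$, and let $\mathcal T^k_\epsilon$ denote the typical set of [11]. For a cell $(a,b)$ and a triple $(w,s,t)$, take the lexicographically first $(l_1,l_2)$ such that
$$\big(u_0^k(w),u_1^k(w,s,l_1),u_2^k(w,t,l_2)\big)\in\mathcal T^k_{\epsilon'}.$$
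If there is none, take $(1,1)$. Apply $\gamma$ symbol by symbol to obtain $x^k$, and denote the resulting tuple $(u_0^k,u_1^k,u_2^k,x^k)$ by $\mathbf v_{ab}(w,s,t)$. In cell $(a,b)$, the transmitter sends the last component of $\mathbf v_{ab}(W,M^{\rm s}_{1,a},M^{\rm s}_{2,b})$.

(*Decoding*) We describe receiver 1. Receiver 2 does the same with rows and columns exchanged. A *candidate* is a tuple $(w,s_1,\ldots,s_L)$ in which $w$ agrees with the side information. It *passes* cell $(a,b)$, whose output is $y_1^k$, if the appropriate one of the following tests succeeds.

- (i) For $b\notin\mathcal K_1$: $\big(u_0^k(w),u_1^k(w,s_a,l_1),y_1^k\big)\in\mathcal T_\epsilon^k$ for some $l_1$.
- (ii) For $b\in\mathcal K_1$: $\big(\mathbf v_{ab}(w,s_a,M^{\rm s}_{2,b}),y_1^k\big)\in\mathcal T_\epsilon^k$.

If exactly one candidate passes all the cells, the receiver reads $(m_0,m_1)$ from it. Otherwise it declares an error.

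(*Error Analysis*) Receiver 1 errs only if one of the following events occurs.

- $\mathcal E_0$: the true candidate fails in some cell.
- $\mathcal E_1$: a candidate with $w\ne W$ passes all the cells.
- $\mathcal E_2$: a candidate with $w=W$, and $s_a\ne M^{\rm s}_{1,a}$ for some $a$, passes all the cells.

Below, $\delta$ denotes a quantity that can be made arbitrarily small by taking $\epsilon$ small and $k$ large.

The number of cells is fixed. Hence, by the mutual covering lemma and the conditional typicality lemma [11], $P(\mathcal E_0)\to0$ if
$$R_1'+R_2'>J.\tag{7}$$

For $\mathcal E_1$, condition on the messages and on $Y_1^n$, and fix a candidate with $w\ne W$. The codewords indexed by $w$ keep their original distribution and are independent across cells. By the joint typicality lemma [11], test (i) succeeds with probability at most
$$2^{k(R_1'-I(U_0,U_1;Y_1)+\delta)}.$$

In test (ii), consider the component $x^k$ of $\mathbf v_{ab}(w,s_a,M^{\rm s}_{2,b})$. The codebook is i.i.d. across the $k$ coordinates, and the choice of $(l_1,l_2)$ depends only on joint types. The distribution of $x^k$ is therefore invariant under permutations of the coordinates. Consequently, the probability of any sequence is at most the reciprocal of the size of its type class. For a typical sequence, this is at most $2^{-k(H(X)-\delta)}$. At most $2^{k(H(X\mid Y_1)+\delta)}$ sequences are jointly typical with $y_1^k$, so test (ii) succeeds with probability at most
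$$2^{-k(I(X;Y_1)-2\delta)}.$$

For every $\mathcal K_1$, test (i) applies to $\mu_1L^2$ cells and test (ii) to $\bar\mu_1L^2$ cells. There are $2^{n(R_0+R_1+\mu_1R_{2\rm c})}$ candidates. Thus $P(\mathcal E_1)\to0$ if
$$R_0+R_1+\mu_1(R_{2\rm c}+R_1')<A_1.\tag{8}$$

For $\mathcal E_2$, fix $a$ and $s_a\ne M^{\rm s}_{1,a}$, and consider only the $L$ cells of row $a$. In these cells, the codewords $u_1^k(W,s_a,l_1)$ take no part in forming the transmitted sequence. Given the cloud centers, they are therefore independent of one another, of the codewords $u_2^k$, and of $Y_1^n$. Success in test (ii) implies the typicality condition of test (i). Hence the whole row is passed with probability at most $2^{kL(R_1'-B_1+\delta)}$. There are $2^{kLR_{1\rm s}}-1$ wrong values of $s_a$, so $P(\mathcal E_2)\to0$ if
$$R_{1\rm s}=0\quad\text{or}\quad R_{1\rm s}+R_1'<B_1.\tag{9}$$

Receiver 2 gives (8) and (9) with the indices exchanged. There are finitely many pairs $(\mathcal K_1,\mathcal K_2)$, so a single sequence of codebooks works for all of them.

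(*Choice of Rates*) Suppose first that (1)–(4) are strict, and that (5) is strict if $\mu_1\mu_2>0$. Let $D_i=(A_i-R_0-R_i)/\mu_i$, with $D_i=\infty$ if $\mu_i=0$. Then
$$D_1,D_2>0,\qquad D_1+D_2>J,\qquad D_i>R_{3-i}-B_{3-i}+J.$$
For small $\eta>0$, choose $R_i'\in(0,D_i)$ with $R_1'+R_2'=J+\eta$, and set
$$R_{i\rm s}=\min\{R_i,(B_i-R_i'-\eta)^+\}.$$
Conditions (7) and (9) hold. Moreover,
$$R_{2\rm c}+R_1'\le\max\{R_1',\,R_2-B_2+J+2\eta\}<D_1,$$
which gives (8). The conditions for receiver 2 follow in the same way.

If $J=0$, we may instead take $R_1'=R_2'=0$. Then $P(\mathcal E_0)\to0$ by the law of large numbers. In $\mathcal E_2$, test (ii) now compares a fresh $u_1^k$ with the transmitted $(u_0^k,u_2^k)$ and with $y_1^k$. It succeeds with probability at most $2^{-k(I(U_1;Y_1\mid U_0,U_2)-\delta)}$. We may therefore replace $B_1$ by $B_1^+$ in (9), and take $R_{i\rm s}=\min\{R_i,(B_i^+-\eta)^+\}$.

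It remains to remove strictness. With probability $\theta$, replace the given distribution by one in which $U_0=X$ is uniform and $U_1,U_2$ are constant, and record this choice in $U_0$. This multiplies $B_i$, $B_i^+$, and $J$ by $1-\theta$. The new $A_i$ is at least $(1-\theta)A_i+\theta c_i$, where $c_i>0$ is the value of $I(X;Y_i)$ for a uniform input. Hence $(1-\theta)(R_0,R_1,R_2)$ satisfies the required strict inequalities. Letting $\theta\to0$ completes the proof. ∎

## IV. Capacity Results

This section applies Theorem 1 in three ways. Theorem 2 gives the capacity region of the deterministic channel. Theorem 3 gives that of the more capable channel, and of any channel with full side information at one receiver. Theorem 4 compares $\mathcal C_{\rm B}$ with $\mathcal C_{\rm I}$ for all channels.

**Theorem 2.** *For the deterministic channel, $\mathcal C_{\rm B}$ is the closure of the set of triples that satisfy, for some $p(u,x)$,*
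$$R_0+R_1\le H(Y_1),\tag{10}$$
$$R_0+R_2\le H(Y_2),\tag{11}$$
$$R_0+R_1+\mu_1R_2\le H(Y_1)+\mu_1H(Y_2\mid U,Y_1),\tag{12}$$
$$R_0+R_2+\mu_2R_1\le H(Y_2)+\mu_2H(Y_1\mid U,Y_2),\tag{13}$$
$$\mu_2(R_0+R_1)+\mu_1(R_0+R_2)\le\mu_2H(Y_1)+\mu_1H(Y_2)-\mu_1\mu_2I(Y_1;Y_2\mid U).\tag{14}$$
*When $R_0=0$, one can take $U$ constant and omit (14).*

Achievability is shown next. The converse is in Appendix A.

*Proof:* (*Achievability*) In Theorem 1, take $(U_0,U_1,U_2)=(U,Y_1,Y_2)$, and let $\gamma$ select an input that produces the outputs $(u_1,u_2)$. Then $A_i=H(Y_i)$, $B_i=H(Y_i\mid U)$, and $J=I(Y_1;Y_2\mid U)$, so (1)–(5) become (10)–(14).

For the last assertion, a constant $U$ maximizes the right-hand sides of (10)–(13). With this choice and $R_0=0$, adding $\mu_2$ times (12) to $\mu_1\bar\mu_2$ times (11) gives (14). ∎

**Theorem 3.** *Suppose that the channel is more capable, or that $\mu_1=0$. Then $\mathcal C_{\rm B}$ is the closure of the set of triples that satisfy, for some $p(u,x)$,*
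$$R_0+R_2\le\bar\mu_2I(X;Y_2)+\mu_2I(U;Y_2),\tag{15}$$
$$R_0+R_2+\mu_2R_1\le\bar\mu_2I(X;Y_2)+\mu_2\big(I(U;Y_2)+I(X;Y_1\mid U)\big),\tag{16}$$
$$R_0+R_1+\mu_1R_2\le I(X;Y_1).\tag{17}$$

The converse is in Appendix B.

*Proof:* (*Achievability*) In Theorem 1, take $U_0=U$, $U_1=X$, and $U_2$ constant. Then (2), (4), and (3) become (15), (16), and (17), respectively. Inequality (1) follows from (17). Since $J=0$, (5) follows from (1) and (2). ∎

For the AWGN channel, the region is explicit. Let $Y_i=X+Z_i$, with input power constraint $P$ and noise variances $0<N_1\le N_2$. Define
$$C(z)=\tfrac12\log(1+z),\qquad F(r)=C\Big(\tfrac{N_1}{N_2}(2^{2r}-1)\Big).$$

**Corollary 1.** *For this AWGN channel, $\mathcal C_{\rm B}$ is the set of triples that satisfy*
$$R_0+R_1+\mu_1R_2\le C(P/N_1),\tag{18}$$
$$R_0+R_2\le C(P/N_2)-\mu_2F(R_1).\tag{19}$$

The converse is in Appendix B.

*Proof:* (*Achievability*) The input in each cell is typical with probability tending to one. The scheme therefore accommodates an input cost constraint, and the usual discretization argument [11, Sec. 3.4] applies.

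In (15)–(17), take $X=U+V$ of variance $P$, where $U$ and $V$ are independent zero-mean Gaussians and $V$ has variance $N_1(2^{2R_1}-1)$. This variance is at most $P$ by (18). Then $I(X;Y_1\mid U)=R_1$ and $I(X;Y_2\mid U)=F(R_1)$. Both (15) and (16) become (19), and (17) becomes (18). ∎

We now turn to arbitrary channels. Marton's inner bound is not always tight [12], so a comparison of single-letter inner bounds would not suffice here. We instead draw the auxiliary random variables of Theorem 1 from an arbitrary informed code.

**Theorem 4.** *Let $\kappa=1-\max\{\mu_1\bar\mu_1,\mu_2\bar\mu_2\}$, so that $\kappa\ge3/4$. For every two-receiver discrete memoryless broadcast channel,*
$$\kappa\,\mathcal C_{\rm I}\subseteq\mathcal C_{\rm B}\subseteq\mathcal C_{\rm I}.\tag{20}$$
*For every $(L,\mu_1,\mu_2)$ and every $\lambda>\kappa$, there is a degraded channel for which $\lambda\,\mathcal C_{\rm I}\not\subseteq\mathcal C_{\rm B}$.*

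We prove (20) next, and the second assertion in Appendix C.

*Proof:* (*Achievability*) The second inclusion holds by definition. For the first, let $(R_0,R_1,R_2)$ be achieved by a sequence of informed codes. By symmetry, assume that $R_1\le R_2$. Write
$$\rho_i=R_0+R_i,\qquad\kappa_1=1-\mu_1\bar\mu_1=\bar\mu_1+\mu_1^2\ge\kappa.$$

We apply Theorem 1 to the $n$-fold extension of the channel. Let $Q$ be a Bernoulli($\mu_1$) variable, independent of the messages of the informed code of length $n$. Set
$$U_1=M_1,\qquad U_2=M_2,\qquad U_0=\begin{cases}(Q,M_0,K_1,K_2),&Q=1,\\(Q,M_0,K_2),&Q=0,\end{cases}$$
and let $\gamma$ be the informed encoder. The packets are independent, so $J=0$ and (6) may be used.

Write $\alpha_n\gtrsim\beta_n$ if $\alpha_n\ge(1-o(1))\beta_n$. Let $G$ be a collection of message parts requested by receiver $i$, and let $G'$ be a disjoint collection that contains $K_i$. The entropy $H(G)$ is zero or linear in $n$, so Fano's inequality gives $I(G;Y_i^n\mid G')\gtrsim H(G)$.

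For receiver 1, we obtain
$$
\begin{aligned}
I(X^n;Y_1^n)&\gtrsim n\rho_1,& I(U_0,U_1;Y_1^n)&\gtrsim n\mu_1\rho_1,\\
I(U_1;Y_1^n\mid U_0,U_2)&\gtrsim n\mu_2R_1,& I(U_1;Y_1^n\mid U_0)&\gtrsim n\mu_1\mu_2R_1.
\end{aligned}
$$
The two bounds on the right keep only the contribution of $Q=1$.

For receiver 2, $U_0$ always contains $K_2$. Hence
$$
\begin{aligned}
I(X^n;Y_2^n)&\ge I(U_0,U_2;Y_2^n)\gtrsim n\rho_2,\\
I(U_2;Y_2^n\mid U_0,U_1)&\ge I(U_2;Y_2^n\mid U_0)\gtrsim n(\mu_1^2+\bar\mu_1)R_2.
\end{aligned}
$$
Together, these bounds give
$$A_1\gtrsim n\kappa_1\rho_1,\qquad A_2\gtrsim n\rho_2,\qquad B_1^+\gtrsim n\kappa_1\mu_2R_1,\qquad B_2^+\gtrsim n\kappa_1R_2.\tag{21}$$

We check that $n\kappa(R_0,R_1,R_2)$ satisfies (1)–(5) when the right-hand sides of (21) are substituted. Inequalities (1)–(3) hold because $\kappa\le\kappa_1\le1$, and (5) follows from (1) and (2). For (4),
$$
\begin{aligned}
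\rho_2+\kappa_1\mu_2^2R_1-\kappa(\rho_2+\mu_2R_1)
&\ge(1-\kappa)\rho_2-\kappa\mu_2\bar\mu_2R_1\\
&\ge\mu_2\bar\mu_2(\rho_2-R_1)\ \ge\ 0,
\end{aligned}
$$
where we used $1-\kappa\ge\mu_2\bar\mu_2$ and $R_1\le R_2\le\rho_2$.

Thus $(1-o(1))\,n\kappa(R_0,R_1,R_2)$ lies in the blind capacity region of the extension. Dividing by $n$ and letting $n\to\infty$ gives $\kappa(R_0,R_1,R_2)\in\mathcal C_{\rm B}$. ∎

### A. Discussion of Earlier Results

When $\mu_1,\mu_2\in\{0,1\}$, the transmitter has no uncertainty. For $\mu_1=\mu_2=1$, Theorem 1 is Marton's inner bound with a common message, and Theorems 2 and 3 give the regions of Han [13] and El Gamal [14]. Theorem 3 gives the region for complementary side information [3], [4] when $\mu_1=\mu_2=0$, and the corresponding region of [5] when $(\mu_1,\mu_2)=(0,1)$.

For the deterministic channel, the informed region [2, Theorem 2] is obtained from (10)–(14) by deleting the factors $\mu_1,\mu_2$ from the right-hand sides of (12) and (13), and from both sides of (14). For $R_0=0$, the blind region needs no auxiliary random variable. For each $p(x)$, it has the same form as for three noiseless links: a shared link of capacity $I(Y_1;Y_2)$, and private links of capacities $H(Y_1\mid Y_2)$ and $H(Y_2\mid Y_1)$. This is so even when $Y_1$ and $Y_2$ have no nonconstant common function.

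For the more capable channel, the informed region [2, Theorem 3] is the closure of the union, over $p(u,x)$, of the triples that satisfy
$$
\begin{aligned}
R_0+R_2&\le I(U;Y_2),\\
R_0+R_2+\mu_2R_1&\le I(U;Y_2)+I(X;Y_1\mid U),\\
R_0+R_1+\mu_1R_2&\le I(X;Y_1).
\end{aligned}\tag{22}
$$
The converse in Appendix B uses only one set $\mathcal K_1$. Telling the transmitter which packets the more capable receiver holds therefore does not enlarge $\mathcal C_{\rm B}$.

For the AWGN channel, the informed region [6] is (18)–(19) with $F(\mu_2R_1)$ in place of $\mu_2F(R_1)$. If $N_1<N_2$, then $F$ is strictly convex, $F(0)=0$, and (18) is inactive for small $R_1$. Blindness then causes a strict loss whenever $0<\mu_2<1$.

## V. Conclusion

We studied two-receiver broadcast channels whose transmitter knows how many of a fixed number of packets each receiver holds, but not which ones. A cell-by-cell form of Marton's coding achieves the capacity region for the deterministic, more capable, and AWGN channels, and whenever one receiver has full side information. On any discrete memoryless channel, blindness costs at most a fraction $\max_i\mu_i\bar\mu_i\le1/4$ of the rates, and this worst-case bound is exact. We have not determined the blind capacity region of the semideterministic channel, whose informed region is known [7].

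## Appendix A

This appendix proves the converse of Theorem 2. Consider blind codes with $P_e^{(n)}\to0$, and let $\epsilon_n$ denote any sequence that tends to zero.

Blindness enters only through the following lemma, which holds for every channel. It is a consequence of Han's subset inequality [15], and we include a direct proof. An analogous inequality for bitwise side information is used in [8].

**Lemma 1.** *For $i=1,2$,*
$$n(R_0+R_i)\le\bar\mu_iI(X^n;Y_i^n)+\mu_iI(M_0,M_i;Y_i^n)+n\epsilon_n.\tag{23}$$

*Proof:* Take $i=1$. For every $\mathcal K$ of size $\bar\mu_1L$, Fano's inequality gives
$$
\begin{aligned}
n(R_0+R_1)-n\epsilon_n&\le I(M_0,M_1;Y_1^n\mid M_{2,\mathcal K})\\
&\le I(M_0,M_1;Y_1^n)+I(M_{2,\mathcal K};Y_1^n\mid M_0,M_1).
\end{aligned}
$$
Let
$$d_b=I(M_{2,b};Y_1^n\mid M_0,M_1,M_{2,1},\ldots,M_{2,b-1}).$$
The packets are independent, so conditioning on further packets cannot decrease the information between $M_{2,b}$ and $Y_1^n$. The chain rule therefore gives
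$$I(M_{2,\mathcal K};Y_1^n\mid M_0,M_1)\le\sum_{b\in\mathcal K}d_b.$$

The numbers $d_b$ do not depend on $\mathcal K$, because the encoder is blind. Let $\mathcal K$ index the $\bar\mu_1L$ smallest of them. Then
$$\sum_{b\in\mathcal K}d_b\le\bar\mu_1\sum_{b=1}^Ld_b=\bar\mu_1\big(I(X^n;Y_1^n)-I(M_0,M_1;Y_1^n)\big),$$
and (23) follows. ∎

Since $M_{3-i}$ contains $K_i$, Fano's inequality also gives
$$nR_i\le I(X^n;Y_i^n\mid M_0,M_{3-i})+n\epsilon_n.\tag{24}$$

*Proof:* (*Converse of Theorem 2*) Let $h_i=H(Y_i^n\mid M_0,M_i)$. For a deterministic channel, (23) implies
$$n(R_0+R_i)\le\sum_{j=1}^nH(Y_{i,j})-\mu_ih_i+n\epsilon_n.\tag{25}$$
We bound $h_1$, $h_2$, and $h_1+h_2$ from below. Following [2], [13], define
$$U_j=(M_0,Y_1^{j-1},Y_{2,j+1}^n).$$
Expanding $Y_1^n$ forwards and $Y_2^n$ backwards gives, for $i=1,2$,
$$H(Y_i^n\mid M_0,Y_{3-i}^n)\le\sum_jH(Y_{i,j}\mid U_j,Y_{3-i,j}),\tag{26}$$
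$$H(Y_i^n\mid M_0)\ge\sum_jH(Y_{i,j}\mid U_j).\tag{27}$$

By (24) and (26),
$$
\begin{aligned}
nR_2-n\epsilon_n&\le H(Y_2^n\mid M_0,M_1)\\
&\le h_1+H(Y_2^n\mid M_0,Y_1^n)\\
&\le h_1+\sum_jH(Y_{2,j}\mid U_j,Y_{1,j}).
\end{aligned}\tag{28}
$$
The same holds with the indices exchanged.

Next, $M_1$ and $M_2$ are independent given $M_0$. Therefore
$$
\begin{aligned}
h_1+h_2&\ge I(M_1,Y_1^n;M_2,Y_2^n\mid M_0)\\
&\ge I(Y_1^n;Y_2^n\mid M_0)\\
&\ge\sum_jI(Y_{1,j};Y_{2,j}\mid U_j),
\end{aligned}\tag{29}
$$
where the last step subtracts (26) from (27).

Let $T$ be uniform on $[n]$ and independent of everything else. Set $U=(T,U_T)$, $X=X_T$, and $Y_i=Y_{i,T}$, so that $\sum_jH(Y_{i,j})\le nH(Y_i)$. Up to vanishing terms, we obtain the following.

- Inequality (25), with $h_i\ge0$, gives (10) and (11).
- Adding $\mu_1$ times (28) to (25) for $i=1$ gives (12). Inequality (13) is symmetric.
- Adding $\mu_2$ times (25) for $i=1$ to $\mu_1$ times (25) for $i=2$, and applying (29), gives (14). ∎

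## Appendix B

This appendix proves the converses of Theorem 3 and Corollary 1. We combine Lemma 1 with the single-letterization of [2], [14], and with Bergmans' argument [16].

*Proof:* (*Converse of Theorem 3*) Let $S$ be any function of the messages, and let $S_j=(S,Y_1^{j-1},Y_{2,j+1}^n)$. Then $S_j\to X_j\to(Y_{1,j},Y_{2,j})$ is a Markov chain. By the Csiszár sum identity [11],
$$\sum_jI(Y_{2,j+1}^n;Y_{1,j}\mid S,Y_1^{j-1})=\sum_jI(Y_1^{j-1};Y_{2,j}\mid S,Y_{2,j+1}^n).$$
Call this common value $\sigma\ge0$. Then $H(Y_i^n\mid S)=\sum_jH(Y_{i,j}\mid S_j)+\sigma$ for both $i=1$ and $i=2$. Since the channel is memoryless,
$$I(S;Y_i^n)\le\sum_jI(S_j;Y_{i,j})-\sigma,\tag{30}$$
$$I(X^n;Y_i^n\mid S)=\sum_jI(X_j;Y_{i,j}\mid S_j)+\sigma.\tag{31}$$

First take $S=(M_0,M_2)$, and write $U_j$ for $S_j$. From (23) and (30),
$$n(R_0+R_2)\le\sum_j\big(\bar\mu_2I(X_j;Y_{2,j})+\mu_2I(U_j;Y_{2,j})\big)-\mu_2\sigma+n\epsilon_n.\tag{32}$$
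From (24) and (31),
$$nR_1\le\sum_jI(X_j;Y_{1,j}\mid U_j)+\sigma+n\epsilon_n.\tag{33}$$
Introduce $T$, $U=(T,U_T)$, and $X=X_T$ as in Appendix A, and note that $\sum_jI(X_j;Y_{i,j})\le nI(X;Y_i)$ and $\sum_jI(U_j;Y_{2,j})\le nI(U;Y_2)$. Dropping $-\mu_2\sigma$ from (32) gives (15). Adding $\mu_2$ times (33) to (32) cancels $\sigma$ and gives (16).

For (17), fix any $\mathcal K_1$ and take $S=(M_0,M_1,K_1)$. Fano's inequality at the two receivers gives
$$n(R_0+R_1)\le I(S;Y_1^n)+n\epsilon_n,\qquad n\mu_1R_2\le I(X^n;Y_2^n\mid S)+n\epsilon_n.$$
If $\mu_1=0$, the first of these already implies (17). If the channel is more capable, we add the two and use (30) and (31):
$$
\begin{aligned}
n(R_0+R_1+\mu_1R_2)-n\epsilon_n
&\le\sum_j\big(I(S_j;Y_{1,j})+I(X_j;Y_{2,j}\mid S_j)\big)\\
&\le\sum_j\big(I(S_j;Y_{1,j})+I(X_j;Y_{1,j}\mid S_j)\big)\\
&=\sum_jI(X_j;Y_{1,j})\ \le\ nI(X;Y_1).
\end{aligned}
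$$
The second step applies Definition 4 to each value of $S_j$. This proves (17) with the same input distribution as in (15) and (16). ∎

*Proof:* (*Converse of Corollary 1*) Inequality (18) holds even for an informed transmitter [6], because receiver 1 can decode $M_1$ and then simulate receiver 2.

The proofs of (23) and (24) do not require finite alphabets. With $S=(M_0,M_2)$, they give
$$n(R_0+R_2)\le nC(P/N_2)-\mu_2I(X^n;Y_2^n\mid S)+n\epsilon_n,$$
$$I(X^n;Y_1^n\mid S)\ge n(R_1-\epsilon_n).$$
The conditional entropy power inequality [11] states that
$$2^{2h(Y_2^n\mid S)/n}\ge2^{2h(Y_1^n\mid S)/n}+2\pi e(N_2-N_1),$$
where $h$ is differential entropy. Equivalently,
$$\tfrac1nI(X^n;Y_2^n\mid S)\ge F\big(\tfrac1nI(X^n;Y_1^n\mid S)\big).$$
Since $F$ is increasing and continuous, (19) follows. ∎

## Appendix C

This appendix shows that the factor $\kappa$ in Theorem 4 cannot be increased.

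*Proof:* (*Converse of Theorem 4*) If $\kappa=1$, the claim follows from $\mathcal C_{\rm B}\subseteq\mathcal C_{\rm I}$, since $\mathcal C_{\rm I}$ is bounded and contains a nonzero point. Otherwise, by symmetry, assume that $\kappa=\bar\mu_2+\mu_2^2$ and $0<\mu_2<1$.

Let $X\in\{0,1\}^L$, and let $V$ consist of its first $\bar\mu_2L$ bits. Let $Y_1=X$. Let $Y_2$ equal $V$ with probability $\beta\in(0,1)$, and an erasure symbol otherwise. This channel is degraded, and hence more capable.

Taking $X$ uniform and $U=V$ in (22) shows that
$$\mathbf R=\big(0,\ (1-\beta)L,\ \beta\bar\mu_2L\big)\in\mathcal C_{\rm I}.$$

For the blind region, every $p(u,x)$ satisfies
$$\bar\mu_2I(X;Y_2)+\mu_2I(U;Y_2)=\beta H(V)-\beta\mu_2H(V\mid U),$$
$$I(X;Y_1\mid U)\le H(V\mid U)+\mu_2L.$$
Add $1-\beta$ times (15) to $\beta$ times (16). The terms in $H(V\mid U)$ cancel, so every triple in $\mathcal C_{\rm B}$ satisfies
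$$R_0+R_2+\beta\mu_2R_1\le\beta H(V)+\beta\mu_2^2L\le\beta\kappa L.$$
At the point $\lambda\mathbf R$, the left-hand side equals $\lambda\beta L(1-\beta\mu_2)$. If $\lambda>\kappa$, this exceeds $\beta\kappa L$ for all sufficiently small $\beta$, and then $\lambda\mathbf R\notin\mathcal C_{\rm B}$. ∎
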